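\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\kex}{k_{\mathrm{ex}}}
\newcommand{\kapp}{k_{\mathrm{app}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Linear Gap between the Latent Dimensions\\ of Approximate and Exact Autoencoders}
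\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the latent dimension needed to reconstruct a data manifold exactly with the latent dimension needed to reconstruct it with arbitrarily small uniform error. We show that the two can differ by a fixed fraction of the intrinsic dimension. There is a constant $\kappa>0$ such that, for every sufficiently large $d$, some closed simply connected smooth $d$-manifold has continuous autoencoders of latent dimension $d+3$ and arbitrarily small uniform error, but admits no injective continuous map to $\R^k$ for $k\le(1+\kappa)d$. In topological terms, it quasi-embeds in codimension three and embeds only in codimension proportional to $d$. The linear order is the largest possible, and for orientable manifolds $d+3$ cannot be replaced by $d+2$. Characteristic classes do not detect the gap: in any cohomology theory, a stable characteristic class that vanishes on bundles of rank three vanishes on the normal bundles of our examples. The approximate autoencoders are built by placing simple ones side by side in latent space. Exact ones are excluded by a quantitative form of Miller's theorem on the Sullivan conjecture.
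\end{abstract}

\section{Introduction}\label{sec:intro}

An autoencoder passes data lying on a $d$-manifold $M\subset\R^N$ through a latent space $\R^k$, and the topology of $M$ limits how small $k$ can be. If the decoder undoes the encoder, then the encoder is an embedding, so $k$ is at least the embedding dimension of $M$. This observation is the usual explanation for the failure of single-chart models \cite{Batson} and the usual motivation for models with several charts \cite{Schonsheck}.

Paluzo-Hidalgo and Ike \cite{PI} develop this viewpoint with characteristic classes. They distinguish exact autoencoders, which classical topology describes, from approximate ones, which training produces. Working in latent dimension $d$, they compare the two under the hypothesis that the approximate model is $C^1$-close to an exact one \cite[Theorem~4.15]{PI}. Their distinction raises a more basic question about the single-chart obstruction itself. If the worst-case error can be made as small as we like in latent dimension $k$, must an exact autoencoder exist in dimension $k$, or at least in a dimension close to $k$?

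\subsection*{From exact to approximate reconstruction}

Write $\kex(M)$ for the least latent dimension of an exact autoencoder, and $\kapp(M)$ for the least latent dimension in which the uniform error can be made arbitrarily small. Encoders and decoders are only required to be continuous. Our main result, Theorem~\ref{thm:main}, gives a constant $\kappa>0$ and, for all large $d$, a closed simply connected smooth $d$-manifold with
\[
\kapp(M)=d+3,\qquad \kex(M)>(1+\kappa)\,d .
\]
Thus the embedding dimension does not determine the latent dimension needed for accurate reconstruction, even up to an error of $o(d)$. The constant $\kappa$ that we obtain is small, and we have not tried to optimise it.

The proof rests on an operation that is available only to approximate autoencoders. Several autoencoders for a sphere can be placed in disjoint slabs of a latent space and counted with signs. If the signs add up to one, the combined reconstruction map is again homotopic to the identity, and the codimension has not grown. To encode a bundle of spheres, it is therefore enough to choose a signed combination of autoencoders continuously over the base, where terms may appear and cancel in pairs. We call such a choice a mixture. An exact autoencoder, on the other hand, provides a single normal sphere over each point. We show that the universal mixture has no such family of spheres of small dimension.

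\subsection*{Contributions}

\begin{enumerate}
\item \textbf{Mixtures of autoencoders} (Sections~\ref{sec:control} and~\ref{sec:mixtures}). We associate with every mixture over a closed connected hypersurface a sphere bundle satisfying $\kapp\le d+3$ (Theorem~\ref{thm:mixture}).

\item \textbf{A linear gap} (Sections~\ref{sec:obstruction} and~\ref{sec:gap}). Suitable mixtures give $\kex>(1+\kappa)d$ for all large $d$ (Theorem~\ref{thm:main}). On these manifolds, in latent dimensions up to $(1+\kappa)d$, every $C^1$ autoencoder has differential reconstruction error at least one, and the product of the Lipschitz constants diverges as the uniform error tends to zero (Corollary~\ref{cor:regularity}).

\item \textbf{Invisibility to characteristic classes} (Section~\ref{sec:gap}). All Stiefel--Whitney classes of positive degree of the examples vanish. So does every stable normal characteristic class, in any cohomology theory, that vanishes on bundles of rank three (Proposition~\ref{prop:classes}).

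\item \textbf{Optimality} (Section~\ref{sec:gap}). Classical embedding theorems show that the gap is at most linear in $d$, and that an orientable closed manifold with $\kapp\le d+2$ has $\kex\le d+3$ (Proposition~\ref{prop:optimal}). For orientable manifolds, three is thus the first codimension in which the gap is unbounded.
\end{enumerate}

\subsection*{Related work}

\emph{Topological limits of autoencoders.}
Batson et al.\ \cite{Batson} document the reconstruction failures caused by non-trivial topology. Kvalheim and Sontag \cite{KS} prove that latent dimension $d$ suffices outside a set of small measure, whereas the uniform error on a closed manifold in that dimension is at least the reach. We study the uniform error in larger latent dimensions. Our examples do not conflict with the stability theory of \cite{PI}, which concerns $k=d$.

\emph{Quasi-embeddings.}
A compact metric space quasi-embeds in $\R^k$ if it has maps to $\R^k$ with arbitrarily small fibres. Marde\v{s}i\'c and Segal \cite{MS} asked whether a polyhedron that quasi-embeds in $\R^k$ must embed there. The answer is positive in the metastable range $2k\ge3(d+1)$, by the theorems of Haefliger \cite{Haefliger} and Weber; see the survey \cite{Skopenkov}. Outside that range, Segal and Spie\.z \cite{SS} and Segal, Skopenkov and Spie\.z \cite{SSS} found polyhedra that quasi-embed in $\R^k$ and do not embed in the same $\R^k$. Those polyhedra are not manifolds. For more general compacta see Melikhov and Shchepin \cite{MSh}. To our knowledge, the published literature contains no unbounded gap, for manifolds or for polyhedra.

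\emph{Methods from topology.}
We turn a homotopy into a small error with a theorem of Bestvina and Walsh \cite{BFM}. Mixtures are fibrewise stable sections, a notion familiar from the Becker--Gottlieb transfer \cite{BG} and from the intersection theory of Klein and Williams \cite{KW}. The lower bound is modelled on a theorem of McGibbon \cite{McGibbon}, deduced from Miller's \cite{Miller}: maps from a simply connected infinite loop space to a profinitely completed finite nilpotent complex are null. We need a version for an extension of one infinite loop space by another, and we need it on a skeleton whose dimension is linear in that of the target sphere.

\subsection*{Organisation}

Section~\ref{sec:background} fixes definitions and states the published results that we use. Section~\ref{sec:control} gives a sufficient condition for small reconstruction error, and Section~\ref{sec:mixtures} verifies it for mixtures. Section~\ref{sec:obstruction} establishes the obstruction to exact reconstruction. Section~\ref{sec:gap} proves the main theorem and its complements. Two auxiliary lemmas are proved in Appendix~\ref{app:proofs}.

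\section{Background}\label{sec:background}

Throughout, $M\subset\R^N$ is a closed connected smooth $d$-manifold with stable normal bundle $\nu_M$. A map is $j$-connected if it is bijective on $\pi_i$ for $i<j$ and surjective on $\pi_j$. We write $[A,Y]$ and $\{A,Y\}$ for based and stable homotopy classes, $Y_+$ for $Y$ with a disjoint base point, and $QY=\Omega^\infty\Sigma^\infty Y$. The unit disc is $\DD^\ell$. For a Euclidean vector space or bundle $\xi$, we write $S(\xi)$ for the unit sphere and $S^\xi\cong S(\xi\oplus\R)$ for the fibrewise one-point compactification.

\subsection{Exact and approximate latent dimension}

\begin{definition}[Latent dimensions]
An \emph{autoencoder of latent dimension $k$} on $M$ is a pair of continuous maps $E\colon M\to\R^k$ and $D\colon\R^k\to\R^N$. Its \emph{error} is $\max_{x\in M}\|D(E(x))-x\|$, and it is \emph{exact} if the error is zero. We let $\kex(M)$ be the least $k$ for which an exact autoencoder exists, and $\kapp(M)$ the least $k$ for which the infimum of the errors is zero.
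\end{definition}

\begin{remark}[Topological meaning]\label{rem:meaning}
By Tietze's theorem, $\kex(M)$ is the least $k$ for which there is a continuous injection $M\to\R^k$. If the error is less than $\varepsilon$, the fibres of $E$ have diameter less than $2\varepsilon$. Conversely, suppose that the fibres of $E$ have diameter less than $\varepsilon$. Cover $E(M)$ by finitely many open sets whose preimages have diameter less than $\varepsilon$, and choose a point $x_i$ in each preimage. For a subordinate partition of unity $\rho_i$, the decoder $\sum_i\rho_ix_i$ has error less than $\varepsilon$. Hence $\kapp(M)$ is the least $k$ for which $M$ quasi-embeds in $\R^k$. Neither invariant depends on the inclusion $M\subset\R^N$. By universal approximation, $\kapp$ is unchanged if $E$ and $D$ are required to be ReLU or $\tanh$ networks.
\end{remark}

\subsection{Maps with highly connected fibres}

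\begin{theorem}[Bestvina--Walsh; see \cite{BFM}]\label{thm:BW}
Let $W$ be a compact connected topological $k$-manifold, possibly with boundary, and let $2j+1\le k$. Every $j$-connected map from $W$ to a compact polyhedron is homotopic to a $UV^{j-1}$-map $g$.
\end{theorem}

We use only one property of such a map: $g^{-1}(U)$ is $(j-1)$-connected whenever $U$ is open and contractible \cite[Section~2]{Lacher}.

\subsection{Spherical fibrations}

We say that a stable vector bundle has \emph{spherical rank at most $n$} if its stable spherical fibration is represented by a fibration with fibre $S^{n-1}$.

\begin{lemma}[Normal spheres]\label{lem:normal}
Let $M$ be simply connected and $n\ge3$. If $M$ has a continuous injection or a $C^1$ immersion into $\R^{d+n}$, then $\nu_M$ has spherical rank at most $n$.
\end{lemma}

\begin{proof}
An immersion has a normal bundle of rank $n$. A continuous injection in codimension at least three can be approximated by a PL embedding \cite{Bryant}. The boundary of a regular neighbourhood of that embedding maps to $M$ with homotopy fibre $S^{n-1}$, and this fibration is stably equivalent to the sphere bundle of $\nu_M$ \cite{Spivak}.
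\end{proof}

Let $SF_n\subset\Omega^nS^n$ be the monoid of maps of degree one. Over a simply connected complex, the fibrewise suspension of an $S^{n-1}$-fibration is classified by a map to $BSF_n$. Translation to the component of degree zero gives a natural bijection $[A,SF_n]\cong[\Sigma^nA,S^n]$ for connected complexes $A$. For finite $A$ and $n\to\infty$, the action of rotations on spheres defines $J\colon[A,\Spin]\to\{A,S^0\}$.

\subsection{Homotopy theory at the prime three}

Let $P^i=S^{i-1}\cup_3e^i$ be the Moore space with top cell in dimension $i$. Its identity has stable order three, so $P^i\wedge P^j\simeq P^{i+j}\vee P^{i+j-1}$ for $i,j\ge5$. Let $L=B\Z/3$, with one cell in each dimension, and let $L_\mu$ be its $\mu$-skeleton. Cohomology has coefficients in $\F_3$ unless stated otherwise.

\begin{theorem}[Adams, Cohen--Neisendorfer, Kahn--Priddy]\label{thm:three}\leavevmode
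\begin{enumerate}
\item There is a map $v\colon P^7\to P^3$ inducing an isomorphism in complex, and hence in real, $K$-theory \cite{Adams,CN}. We also write $v$ for its suspensions.
\item For $i\equiv3\pmod4$, the image under $J$ of a generator of $\pi_i(\Spin)=\Z$ is not divisible by three in the stable stem $\pi_i^s$ \cite{Adams}.
\item There is a stable map $\lambda\colon L\to S^0$ whose image in $\pi_3^s=\Z/24$ is the subgroup of order three \cite{KP}.
\end{enumerate}
\end{theorem}

Let $\cU$ be the category of unstable modules over the mod $3$ Steenrod algebra.

\begin{theorem}[The unstable Adams tower]\label{thm:tower}
Let $n\ge3$ be odd, and let $S^n\to\cdots\to T_1\to T_0\to T_{-1}=*$ be the mod $3$ Bousfield--Kan tower of $S^n$.
\begin{enumerate}
\item For a finite based complex $A$, the homotopy spectral sequence of the tower of fibrations $\mathrm{map}_*(A,T_s)$ has
\[
E_2^{s,t}=\Ext^s_{\cU}\bigl(\Sigma^n\F_3,\Sigma^t\widetilde H^*A\bigr),\qquad t-s\ge2 .
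\]
If $\dim A\le2n-2$ and a map $A\to S^n$ becomes null in $T_s$, then its stable class has Adams filtration greater than $s$ \cite{BK}.
\item The $s$-th term of the minimal projective resolution of $\Sigma^n\F_3$ in $\cU$ is generated in degrees at most $3^sn$.
\item $\Ext^s_{\cU}(\Sigma^n\F_3,H\otimes\widetilde H^*L)=0$ for all $s$ and all finite unstable modules $H$ \cite{Miller}, \cite[Chapter~3]{Schwartz}.
\end{enumerate}
\end{theorem}

Part~(2) is read off from the unstable lambda algebra \cite{HM}. The group $\Ext^s_{\cU}(\Sigma^n\F_3,\Sigma^t\F_3)$ is a subquotient of the span of monomials with indices $i_1\le(n-1)/2$ and $i_{r+1}\le3i_r$, where the $r$-th factor contributes at most $4i_r+1$ to $t-n$. It therefore vanishes unless $t\le n+(n-1)(3^s-1)+s\le3^sn$. Part~(3) is the algebraic core of Miller's theorem. It follows because Lannes' reduced functor $\overline T$ is exact, is left adjoint to $-\otimes\widetilde H^*L$, and vanishes on finite modules.

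\section{From a homotopy section to small reconstruction error}\label{sec:control}

The construction of Section~\ref{sec:mixtures} reconstructs the manifold only up to homotopy, but its decoder is highly connected. We first show that this is enough.

\begin{proposition}[Highly connected decoders]\label{prop:control}
Let $d\ge2$ and $j=\lfloor d/2\rfloor+1$. Let $W\subset\R^{d+3}$ be a compact topological $(d+3)$-manifold with boundary. Suppose that $D\colon W\to M$ is $j$-connected and that $D\circ E\simeq\Id_M$ for some $E\colon M\to W$. Then $\kapp(M)\le d+3$.
\end{proposition}

\begin{proof}
We have $2j+1\le d+3$ and $d\le2j-1$. By Theorem~\ref{thm:BW}, $D$ is homotopic to a $UV^{j-1}$-map $g$. Fix $\varepsilon>0$ and triangulate $M$. For a closed simplex $\sigma$, let $U_\sigma$ be the union of the open stars, in the barycentric subdivision, of the vertices of that subdivision lying in $\sigma$. These sets are contractible and increase with $\sigma$. We take the triangulation so fine that they have diameter less than $\varepsilon$. Each $Z_\sigma=g^{-1}(U_\sigma)$ is $(j-1)$-connected.

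It suffices to find $E'\colon M\to W$ with $E'(\sigma)\subset Z_\sigma$ for all $\sigma$. Indeed, $E'$ and any continuous extension $\R^{d+3}\to\R^N$ of $g$ then have error less than $\varepsilon$.

\emph{Step 1: A stable solution.}
Choose $\delta>0$ such that $U_\sigma$ contains the closed $2\delta$-neighbourhood of $\sigma$ in $M$, for every $\sigma$. Choose a smooth homotopy $\phi_t$ from $\Id_M$ to a map $\phi_1$ within $\delta$ of $gE$. Regard $M$ as a subset of $\R^\ell$, with $\ell>\max(N,2j)$. The maps $x\mapsto(\phi_t(x),x)$ form an isotopy of embeddings $M\to M\times\R^\ell$. The second factor frames the normal bundle at $t=0$, and the isotopy carries this framing to $t=1$. Take a tubular neighbourhood at $t=1$ whose fibre at $x$ has $M$-coordinate within $\delta$ of $\phi_1(x)$. The Pontryagin--Thom collapse followed by $E$ gives
\[
M\times S^\ell\longrightarrow M_+\wedge S^\ell\longrightarrow W_+\wedge S^\ell .
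\]
By the choice of $\delta$, this sends $\sigma\times S^\ell$ into $(Z_\sigma)_+\wedge S^\ell$. After projection to $S^\ell$ it has degree one on each $\{x\}\times S^\ell$, because this holds at $t=0$. Let $Y_\sigma$ be the component of degree one of $\Omega^\ell((Z_\sigma)_+\wedge S^\ell)$. By adjunction we obtain compatible maps $f_\sigma\colon\sigma\to Y_\sigma$.

\emph{Step 2: Desuspension.}
Consider the inclusions, compatible as $\sigma$ varies,
\[
\iota_\sigma\colon Z_\sigma\times SF_\ell\to Y_\sigma,\qquad \iota_\sigma(z,\gamma)(u)=z\wedge\gamma(u).
\]
We claim that they are $(2j-1)$-connected. Choose a base point of $Z_\sigma$. The map $(Z_\sigma)_+\wedge S^\ell\to\Sigma^\ell Z_\sigma\times S^\ell$ is $2\ell$-connected. For $i<\ell$ it identifies $\pi_i(Y_\sigma)$ with $\pi_{i+\ell}(\Sigma^\ell Z_\sigma)\times\pi_i(SF_\ell)$. Under this identification, $\iota_\sigma$ induces the iterated suspension on the first factor and the identity on the second. Freudenthal's theorem proves the claim.

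We now deform the maps $f_\sigma$, by induction on $\dim\sigma$, until each lies in the image of $\iota_\sigma$. Suppose that this has been done on $\partial\sigma$. Since $\dim\sigma\le2j-1$, it can be done on $\sigma$ by a homotopy in $Y_\sigma$ relative to $\partial\sigma$. We extend that homotopy over the higher simplices $\sigma'$, in order of dimension, within $Y_{\sigma'}$. At the end, the first coordinates of the maps $\sigma\to Z_\sigma\times SF_\ell$ define $E'$.
\end{proof}

\section{Mixtures of autoencoders}\label{sec:mixtures}

\subsection{A family of encoders over the four-sphere}

Let $q\ge3$, and let $\theta$ be the rank three bundle over $S^4$ whose clutching map is twice a generator of $\pi_3(SO(3))$. The map $\pi_3(SO(3))\to\pi_3(SO)$ is multiplication by two. Hence $\theta$ is stably four times a generator, and $p_1(\theta)=\pm8$.

\begin{lemma}[The basic family]\label{lem:seed}
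There are a rank $q$ bundle $\xi_0$ over $S^4$ with $\xi_0\oplus\theta$ trivial, a map $e\colon S^{\xi_0}\to\R^{q+3}$, and a fibrewise map $\varphi\colon S^{\xi_0}\to S^{\xi_0}$ of degree one, such that
\[
e(w)=e(w')\ \Longrightarrow\ \varphi(w)=\varphi(w')
\]
whenever $w$ and $w'$ lie in the same fibre. The map $\varphi$ can be taken arbitrarily close to the identity.
\end{lemma}

\begin{proof}
Let $\theta_1$ be the rank three bundle clutched by the generator. Choose an orthogonal splitting $\xi_1\oplus\theta_1=S^4\times\R^{q+3}$; for $\xi_1$ one may take the bundle with the inverse clutching map, plus a trivial summand. Over $b\in S^4$, consider the maps from the unit disc of $\xi_{1,b}$ to $\R^{q+3}\setminus\{0\}$ that restrict to the inclusion on the boundary. They form a bundle with fibre homotopy equivalent to $\Omega^qS^{q+2}$. The obstruction to a section lies in $\pi_3(\Omega^qS^{q+2})=\Z/2$, so it vanishes after pulling back along a self-map of $S^4$ of degree two. This pulls $\theta_1$ back to $\theta$, and we let $\xi_0$ be the pull-back of $\xi_1$.

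Choose a section and extend it by the inclusion outside the unit discs. We obtain a continuous family
\[
h_b\colon S^{\xi_{0,b}}\to\bigl(S^{\xi_{0,b}}\times\theta_b\bigr)\setminus\{(0,0)\}.
\]
Let $\varphi$ be its first component. It has degree one. Replacing $h_b(w)$ by $\delta h_b(w/\delta)$, for small $\delta$, makes it as close to the identity as we wish.

Identify $S^{\xi_{0,b}}$ with $S(\xi_{0,b}\oplus\R)$ so that $0$ corresponds to the pole $(0,1)$. The map $(x,y)\mapsto(x+y)/\|x+y\|$ injects $S^{\xi_{0,b}}\times\theta_b$ into the fixed sphere $S(\R^{q+3}\oplus\R)$. It sends the deleted point to the pole, which does not depend on $b$. Stereographic projection from the pole therefore injects the target of $h_b$ into $\R^{q+3}$, continuously in $b$. Let $e$ be the composite of $h_b$ with this injection.
\end{proof}

\begin{example}[A gap in dimension seven]
Take $q=3$ and let $M$ be the total space of $S^{\xi_0}$. The bundle projection and $e$ map $M$ to $S^4\times\R^6\subset\R^{10}$ with arbitrarily small fibres, so $\kapp(M)\le10$. Suppose that $M$ embeds in $S^{10}$. The complement has reduced cohomology only in degrees $2$, $5$ and $6$, so $\mathcal P^1x=x^3=0$ for its class $x$ of degree two. By Spanier--Whitehead duality, $\mathcal P^1\colon H^3(M)\to H^7(M)$ is zero. By Wu's formula this operation is multiplication by $\pm p_1(M)$, which is non-zero modulo three. This contradicts Poincar\'e duality, so $\kex(M)\ge11$.
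\end{example}

\subsection{Placing encoders side by side}

From now on $q\ge5$, $V=\R^q$ and $\Gamma=\Spin(q)$. Let $R\to S^4$ be the principal $\Gamma$-bundle of $\xi_0$, with $\Gamma$ acting on the left. It is a closed $2$-connected manifold. Each $r\in R$ identifies $V$ with a fibre of $\xi_0$, so Lemma~\ref{lem:seed} gives maps $e_r\colon S^V\to\R^{q+3}$ and $\varphi_r\colon S^V\to S^V$ with
\begin{equation}\label{eq:equivariance}
e_{\gamma r}(\gamma w)=e_r(w),\qquad \varphi_{\gamma r}(\gamma w)=\gamma\varphi_r(w)\qquad(\gamma\in\Gamma).
\end{equation}

\begin{definition}[Mixture]
Let $\ell\ge2$. A \emph{mixture of size $\ell$} over a space $B$ is a principal $\Gamma$-bundle $\widetilde B\to B$ together with a $\Gamma$-map
\[
t\colon\widetilde B\to\Omega^\ell(R_+\wedge S^\ell)
\]
whose values have degree one after projection to $S^\ell$. Its \emph{vector bundle} is $\xi=\widetilde B\times_\Gamma V$.
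\end{definition}

A $\Gamma$-map $\widetilde B\to R$ would select one encoder for each fibre of $S^\xi$. A mixture selects a signed combination of them: the preimage of $R\times\{0\}$ under a generic $t_\beta$ is a finite set of signed points labelled by $R$, and the signs add up to one.

\begin{theorem}[Mixtures give approximate autoencoders]\label{thm:mixture}
Let $B\subset\R^{b+1}$ be a closed connected smooth hypersurface with a mixture of size $\ell$ and vector bundle $\xi$. For $a\ge b+q+\ell+4$, the manifold
\[
M=S(\xi\oplus\R^{1+\ell+a}),\qquad d=b+q+\ell+a,
\]
satisfies $\kapp(M)\le d+3$.
\end{theorem}

\begin{proof}
\emph{Step 1: The combined encoder.}
Put $\zeta=\xi\oplus\R^{1+\ell}$. The fibre of $S(\zeta)$ has two $\Gamma$-equivariant descriptions. As a source, we regard it as $S^V\times\DD^\ell$ with each $S^V\times\{u\}$, $\|u\|=1$, collapsed to a point. As a target, we regard it as $S^V\wedge S^\ell$. For $\beta\in\widetilde B$, view $t_\beta$ as a map on $\DD^\ell$ that sends the boundary to the base point. If $t_\beta(u)=r\wedge z$ with $z\in\R^\ell$, put
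\[
E_\beta(w,u)=\Bigl(\frac{e_r(w)}{1+\|z\|},\,u\Bigr)\in\R^{q+3+\ell},\qquad
\Phi_\beta(w,u)=\varphi_r(w)\wedge z .
\]
If $t_\beta(u)$ is the base point, put $E_\beta(w,u)=(0,u)$ and $\Phi_\beta(w,u)=*$. Since $R$ is compact, these formulas are jointly continuous. They do not depend on $w$ when $\|u\|=1$. By \eqref{eq:equivariance} they define maps over $B$,
\[
E_0\colon S(\zeta)\to B\times\R^{q+3+\ell},\qquad \Phi\colon S(\zeta)\to S(\zeta).
\]

The value $E_\beta(w,u)$ determines $u$. Unless $t_\beta(u)$ is the base point, it then determines $r$, $z$ and $e_r(w)$, and hence $\varphi_r(w)$. So $\Phi$ is constant on the fibres of $E_0$. Since $R$ is connected, $t_\beta$ is homotopic to a map of degree one into $\{r_0\}_+\wedge S^\ell$. For such a map $\Phi_\beta$ has degree $\pm\deg\varphi_{r_0}$. Thus $\Phi$ has degree $\pm1$ on every fibre.

\emph{Step 2: The decoder.}
The map $\Phi$ descends continuously to the compact image of $E_0$. Extend it as a section of the pull-back of $\zeta$, and approximate the extension by a smooth section. This gives a smooth map $D_0\colon B\times\R^{q+3+\ell}\to\zeta$ over $B$ with $\|D_0E_0-\Phi\|<1/2$.

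\emph{Step 3: Making the decoder highly connected.}
Let $\Delta\subset\R^{q+3+\ell}$ be a closed ball about the origin such that $B\times\Delta$ contains the image of $E_0$. Put $X=B\times\Delta\times\DD^a$. Since $B\times\R$ embeds in $\R^{b+1}$, the $(d+3)$-manifold $X$ embeds in $\R^{d+3}$. For $y\in B\times\Delta$ and $u\in\DD^a$, let $\psi(y,u)=\|D_0(y)\|^2+\|u\|^2$. Choose $c\in(0,1/4)$ that is a regular value of $\psi$ on every face of $X$. Then $W=\{\psi\ge c\}$ is a compact manifold with corners. Define
\[
D\colon W\to M,\qquad D(y,u)=\psi(y,u)^{-1/2}\,(D_0(y),u).
\]

The pair $(X,W)$ is $(a-1)$-connected. Indeed, take a map $(\DD^i,\partial\DD^i)\to(X,W)$ with $i<a$. Push its boundary into $\{\psi>c\}$, perturb its $u$-coordinate to be nowhere zero, and move that coordinate radially to the unit sphere. The boundary stays in $W$, and the whole disc ends in $W$. Hence $W\to B$ is $(a-1)$-connected. The projection $M\to B$ is $a$-connected and $D$ is a map over $B$, so $D$ is $(a-1)$-connected. The hypothesis on $a$ gives $a-1\ge d/2+1$.

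\emph{Step 4: The homotopy section.}
Write the points of $M$ as $(\sqrt{1-\|u\|^2}\,x,u)$ with $x\in S(\zeta)$ and $u\in\DD^a$. Choose a continuous $\chi\colon[0,1]\to[0,1]$ with $\chi=1$ on $[0,1/2]$ and $\chi(1)=0$. Let $E$ send this point to $(\chi(\|u\|)E_0(x),u)$, where the scalar acts on the factor $\Delta$. Then $\psi\circ E\ge1/4$, so $E$ maps into $W$.

The segment from $(D_0(\chi(\|u\|)E_0(x)),u)$ to $(\sqrt{1-\|u\|^2}\,\Phi(x),u)$ avoids zero. This is clear if $u\ne0$, and it follows from Step~2 if $u=0$. So $DE$ is fibrewise homotopic to an iterated suspension of $\Phi$, and is therefore a homotopy equivalence of $M$. After precomposing $E$ with a homotopy inverse, we can apply Proposition~\ref{prop:control}.
\end{proof}

\section{The obstruction to exact reconstruction}\label{sec:obstruction}

\subsection{The universal mixture}

Fix $m\ge5$ and take $q=\ell=m$. Let $F$ be the homotopy fibre, over the identity, of the projection
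\[
\Omega^m(R_+\wedge S^m)\to\Omega^mS^m .
\]
The group $\Gamma$ acts on $F$ through $R$. The Borel construction $\cB=E\Gamma\times_\Gamma F$ carries a tautological mixture. Its vector bundle $\xi$ is classified by the projection $\cB\to B\Gamma$. Looping gives a fibre sequence
\begin{equation}\label{eq:fibration}
\Omega F\xrightarrow{\ \iota\ }\Omega\cB\xrightarrow{\ \pi\ }\Gamma .
\end{equation}

\begin{lemma}[Structure of the universal mixture]\label{lem:universal}\leavevmode
\begin{enumerate}
\item Each of $\Gamma$ and $\Omega F$ has an $(m-1)$-connected map to an infinite loop space.
\item There is a class $x\in\pi_3(\Omega\cB)$ such that $\pi x$ is the clutching class of $\xi_0$.
\item There are a finite simply connected simplicial complex $K_m$ of dimension at most $m$ and an $m$-connected map $K_m\to\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The inclusion $\Gamma\to\Spin$ is $(m-1)$-connected, and $\Spin$ is an infinite loop space by Bott periodicity. Choose a base point of $R$. The map $R_+\wedge S^m\to\Sigma^mR\times S^m$ is $2m$-connected, so $F\to\Omega^m\Sigma^mR$ is $m$-connected. By Freudenthal's theorem, so is the composite $F\to QR$. Now loop this map.

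(2) Sending $r$ to the map $u\mapsto r\wedge u$, together with the constant path, defines a $\Gamma$-map $R\to F$. It induces $S^4\simeq E\Gamma\times_\Gamma R\to\cB$, and this map pulls $\xi$ back to $\xi_0$.

(3) The spaces $F$ and $B\Gamma$ are simply connected and have finitely generated homotopy groups. The same therefore holds for $\cB$, so it has a simply connected CW model with finite skeleta. Take a simplicial complex of dimension at most $m$ homotopy equivalent to the $m$-skeleton.
\end{proof}

We give $K_m$ the induced mixture, and again write $\xi$ for its vector bundle.

\subsection{Two properties of lens spaces}

The first lemma says that, on maps into an infinite loop space, composition with $v$ passes through a lens space. The second says that maps which pass through a large lens space vanish in the first stages of the tower of Theorem~\ref{thm:tower}. Full proofs are in Appendix~\ref{app:proofs}.

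\begin{lemma}[Factorisation of the Adams map]\label{lem:factor}
There is a map $u_5\colon P^9\to P^5\wedge L_5$ whose suspensions $u_i\colon P^{i+4}\to P^i\wedge L_5$ have the following property. Let $Y$ be an infinite loop space, let $A$ be a based complex, and let $i,\mu\ge5$. For every $f\colon A\wedge P^i\to Y$, the composite $f\circ(1\wedge v)$ factors up to homotopy through
\[
1\wedge u_i\colon A\wedge P^{i+4}\to A\wedge P^i\wedge L_\mu .
\]
\end{lemma}

\begin{lemma}[Miller's theorem on a finite skeleton]\label{lem:miller}
Let $n\ge3$ be odd, $s\ge0$ and $\mu\ge3^{s+1}n$. For every finite based complex $A$, every map $\Sigma^2A\wedge L_\mu\to T_{s+1}$ becomes null in $T_s$.
\end{lemma}

\subsection{A linear lower bound on the spherical rank}

We apply these lemmas once to the base and once to the fibre of \eqref{eq:fibration}. Only a fixed number of stages of the tower are involved, and this is why the bound is linear.

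\begin{theorem}[Spherical rank of the universal mixture]\label{thm:rank}
There is a positive integer $C$ such that, for every odd $n\ge21$ and $m=Cn$, the stable bundle $-\xi$ over $K_m$ does not have spherical rank at most $n$.
\end{theorem}

\begin{proof}
\emph{Step 1: A fixed stable class.}
Let $g\in\pi_3(\Spin)$ be the stable clutching class of $\xi_0$. It is four times a generator and does not depend on $m$. Let
\[
\omega\colon P^6\wedge P^5\longrightarrow P^{11}\xrightarrow{\ v\circ v\ }P^3\longrightarrow S^3,
\]
where the first map is the projection onto a wedge summand and the last collapses the bottom cell. The homotopy groups of $\Spin$ have no $3$-torsion. Hence $[P^i,\Spin]=\pi_i(\Spin)\otimes\Z/3$, which is zero unless $i\equiv3\pmod 4$. In particular $g$ remains non-zero on $P^3$. For simply connected $A$ we have $[A,\Spin]=\widetilde{KO}{}^{-1}(A)$, so Theorem~\ref{thm:three}(1) gives
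\[
0\ne g\circ\omega\circ(v\wedge v)\in[P^{10}\wedge P^9,\Spin]=[P^{19}\vee P^{18},\Spin].
\]
The map $J$ is injective on this group, by Theorem~\ref{thm:three}(2) and the inclusion $\pi_{19}^s\otimes\Z/3\subset\{P^{19},S^0\}$. Therefore
\[
\alpha=J\bigl(-g\circ\omega\circ(v\wedge v)\bigr)
\]
is a non-zero element of the finite $3$-group $\{P^{10}\wedge P^9,S^0\}$. It has finite Adams filtration $s$, which is an absolute constant. Put
\[
C=2\cdot3^{s+2}+1,\qquad \mu=3^{s+2}n,\qquad\text{so that}\quad 2\mu+10\le m-2 .
\]

\emph{Step 2: The consequence of a small spherical rank.}
Suppose that $-\xi$ has spherical rank at most $n$, and let $K_m\to BSF_n$ be the resulting map. For connected finite complexes $A$ of dimension at most $m-2$, we obtain a transformation
\[
h\colon[A,\Omega\cB]\cong[A,\Omega K_m]\longrightarrow[A,SF_n]\cong[\Sigma^nA,S^n],
\]
natural in $A$. The stable class of $h(f)$ is $J(-\pi f)$. Put
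\[
y=x\circ\omega,\qquad z=y\circ(v\wedge v)\colon P^{10}\wedge P^9\to\Omega\cB .
\]
Then $h(z)$ has stable class $\alpha$. Its source has dimension $n+19\le2n-2$. By Theorem~\ref{thm:tower}(1),
\begin{equation}\label{eq:essential}
h(z)\ \text{does not become null in}\ T_s .
\end{equation}
Every complex mapped to a space in \eqref{eq:fibration} below has dimension at most $2\mu+10$. So $h$ is defined on it, and Lemma~\ref{lem:universal}(1) lets us treat $\Gamma$ and $\Omega F$ as infinite loop spaces.

\emph{Step 3: The base.}
Let $A_1$ be the mapping cone of $u_5\colon P^9\to P^5\wedge L_\mu$. It has dimension $\mu+5$, and there is a cofibre sequence
\begin{equation}\label{eq:cofibre}
A_1\xrightarrow{\ \partial\ }P^{10}\xrightarrow{\ u_6\ }P^6\wedge L_\mu .
\end{equation}
By Lemma~\ref{lem:factor}, the map $\pi y\circ(v\wedge1)$ factors through $u_6\wedge1$. Hence $\pi y\circ(v\partial\wedge1)$ is null. By \eqref{eq:fibration} there is a map $f\colon A_1\wedge P^5\to\Omega F$ with $\iota f\simeq y\circ(v\partial\wedge1)$.

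\emph{Step 4: The fibre.}
A second application of Lemma~\ref{lem:factor} gives $f'\colon A_1\wedge P^5\wedge L_\mu\to\Omega F$ with $f\circ(1\wedge v)\simeq f'\circ(1\wedge u_5)$. Thus, on $A_1\wedge P^9$,
\[
z\circ(\partial\wedge1)=y\circ(v\partial\wedge1)\circ(1\wedge v)\simeq\iota f'\circ(1\wedge u_5).
\]
By naturality,
\begin{equation}\label{eq:natural}
h(z)\circ\Sigma^n(\partial\wedge1)=h(\iota f')\circ\Sigma^n(1\wedge u_5).
\end{equation}

\emph{Step 5: Conclusion.}
The map $h(\iota f')$ goes from $\Sigma^nA_1\wedge P^5\wedge L_\mu$ to $S^n$. Project it to $T_{s+2}$ and apply Lemma~\ref{lem:miller} with $s+1$ in place of $s$. It becomes null in $T_{s+1}$. By \eqref{eq:natural} and \eqref{eq:cofibre}, the projection of $h(z)$ to $T_{s+1}$ then factors through a map
\[
\Sigma^nP^6\wedge L_\mu\wedge P^9\longrightarrow T_{s+1}.
\]
By Lemma~\ref{lem:miller} again, this map becomes null in $T_s$. This contradicts \eqref{eq:essential}.
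\end{proof}

\section{The gap between the latent dimensions}\label{sec:gap}

\subsection{Limits on the gap}

We first record what the classical embedding theorems allow. Part~(1) is well known \cite{Skopenkov}, and part~(2) is an application of a construction of Browder \cite{Browder}.

\begin{proposition}[Upper bounds]\label{prop:optimal}\leavevmode
\begin{enumerate}
\item $\kex(M)\le\max\{\kapp(M),\lceil3(d+1)/2\rceil\}$.
\item If $M$ is orientable and $\kapp(M)\le d+2$, then $\kex(M)\le d+3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $E\colon M\to\R^k$ has sufficiently small fibres. The direction of $E(x)-E(x')$ defines a $\Z/2$-map to $S^{k-1}$ from the complement of an invariant tubular neighbourhood of the diagonal in $M\times M$. That complement is an equivariant deformation retract of the complement of the diagonal. When $2k\ge3(d+1)$, Haefliger's theorem \cite{Haefliger} turns such a map into a smooth embedding in $\R^k$.

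(2) By Whitney's theorem we may assume $d\ge4$. Take an autoencoder of latent dimension $d+2$ and small error, and follow its decoder by the retraction of a tubular neighbourhood of $M$. We obtain an open set $W\subset\R^{d+2}$ and maps $E\colon M\to W$ and $D\colon W\to M$ with $DE\simeq\Id_M$. The class $E_*[M]\in H_d(W;\Z)$ has codimension two, so it is represented by a closed oriented submanifold $M'\subset W$. The normal plane bundle of $M'$ is trivial, because its Euler class vanishes in Euclidean space. Collapsing and applying $D$ gives a map of degree one
\[
\rho\colon S^{d+2}\to M'_+\wedge S^2\to M_+\wedge S^2 .
\]
Let $Y$ be the mapping cone of $\rho$. Attach $M\times\DD^3$ to $Y$ along the quotient map $M\times S^2\to M_+\wedge S^2$. Without the cell attached by $\rho$ this union is contractible, so it is homotopy equivalent to $S^{d+3}$. Since $\rho$ has degree one and $Y$ is simply connected, $(Y,M\times S^2)$ is a Poincar\'e pair. We have thus obtained a Poincar\'e embedding of $M$ in $S^{d+3}$. In codimension at least three, the Browder--Casson--Sullivan--Wall theorem \cite[Chapter~11]{Wall} realises it by a PL embedding.
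\end{proof}

\subsection{The main theorem}

\begin{theorem}[Linear gap]\label{thm:main}
There are constants $\kappa>0$ and $d_0$ such that, for every $d\ge d_0$, there is a closed simply connected smooth $d$-manifold $M$ with
\[
\kapp(M)=d+3\qquad\text{and}\qquad\kex(M)>(1+\kappa)\,d .
\]
Moreover, $M$ has no $C^1$ immersion into $\R^k$ for $k\le(1+\kappa)d$.
\end{theorem}

\begin{proof}
Let $C$ be as in Theorem~\ref{thm:rank} and put $\kappa=1/(9C)$. Let $n$ be the largest odd integer with $8Cn+6\le d$. For large $d$ we have $n\ge21$ and $n\ge\kappa d$. Put $m=Cn$.

Embed $K_m$ in $\R^{2m+2}$, and let $B$ be the boundary of a smooth regular neighbourhood. By general position, the retraction restricts to an $(m+1)$-connected map $B\to K_m$. So $B$ is simply connected, and this map has a homotopy section. Pull the mixture back to $B$. Apply Theorem~\ref{thm:mixture} with
\[
b=2m+1,\qquad q=\ell=m,\qquad a=d-4m-1\ge4m+5 .
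\]
We obtain a closed simply connected $d$-manifold $M=S(\xi\oplus\R^{1+m+a})$ with $\kapp(M)\le d+3$.

Since $TB$ is stably trivial, $\nu_M$ is the pull-back of $-\xi$. The trivial summand gives a section of $M\to B$. Hence some map $K_m\to M$ pulls $\nu_M$ back to $-\xi$. By Theorem~\ref{thm:rank}, $\nu_M$ does not have spherical rank at most $n$. By Lemma~\ref{lem:normal}, $M$ has neither a continuous injection nor a $C^1$ immersion into $\R^{d+n}$. Finally, Proposition~\ref{prop:optimal}(2) excludes $\kapp(M)\le d+2$.
\end{proof}

\subsection{Consequences for regularity and characteristic classes}

Following \cite{PI}, the \emph{differential reconstruction error} of a $C^1$ autoencoder is
\[
\eta=\sup_{x\in M}\|d(D\circ E)_x-\Id_{T_xM}\|_{\mathrm{op}} .
\]
We write $L_E$ and $L_D$ for the Lipschitz constants of the encoder and the decoder.

\begin{corollary}[Accuracy without regularity]\label{cor:regularity}
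Let $M$ be as in Theorem~\ref{thm:main}, and let $d+3\le k\le(1+\kappa)d$. In latent dimension $k$:
\begin{enumerate}
\item there are $\tanh$ network autoencoders with arbitrarily small error;
\item every $C^1$ autoencoder has $\eta\ge1$;
\item $L_EL_D\to\infty$ along every sequence of autoencoders whose errors tend to zero.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(1) follows from Remark~\ref{rem:meaning}. If $\eta<1$ then $E$ is an immersion, which proves~(2). For~(3), suppose that $L_EL_D\le\Lambda$ along a subsequence. Rescale and translate the latent space so that $L_E=1$ and $E$ vanishes at a fixed point of $M$. An autoencoder of error $\varepsilon$ then satisfies $\|x-x'\|\le\Lambda\|E(x)-E(x')\|+2\varepsilon$. By the Arzel\`a--Ascoli theorem, a subsequence of the encoders converges. The limit is injective, which contradicts Theorem~\ref{thm:main}.
\end{proof}

The usual way to exclude codimension $n$ is to find a characteristic class that vanishes on bundles of rank $n$ and does not vanish on $\nu_M$. For our examples this method fails for every $n\ge3$.

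\begin{proposition}[Characteristic classes do not detect the gap]\label{prop:classes}
Let $M$ be one of the manifolds constructed in Theorem~\ref{thm:main}. Then $w_i(M)=0$ for all $i>0$. If $\mathcal H^*$ is any generalised cohomology theory and $c\in\mathcal H^*(BO)$ restricts to zero on $BO(3)$, then $c(\nu_M)=0$.
\end{proposition}

\begin{proof}
Let $p\colon B'=\widetilde B\times_\Gamma R\to B$ be the projection. The mixture defines a map $B_+\wedge S^\ell\to B'_+\wedge S^\ell$. Its composite with $p$ comes from a fibrewise self-map of $B\times S^\ell$ of degree one, so it is a homotopy equivalence. Hence $p^*$ is injective in every cohomology theory. The bundle $p^*\xi$ is the pull-back of $\xi_0$ along $B'\to R/\Gamma=S^4$. Therefore every stable characteristic class that vanishes on $\theta$ also vanishes on $-\xi$, and so on $\nu_M$. This applies to $c$, because $\theta$ has rank three. It also applies to the Stiefel--Whitney classes of positive degree, since $\theta$ is a bundle of rank three over $S^4$. The Whitney sum formula then gives $w(TM)=1$.
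\end{proof}

\section{Conclusions and future work}

For closed smooth manifolds of large dimension, arbitrarily accurate reconstruction can be possible with three spare latent dimensions while exact reconstruction needs a number of spare dimensions proportional to $d$. A non-embedding theorem therefore cannot be assumed to give a positive lower bound on the reconstruction error, even in latent dimensions far below the one it excludes. Likewise, a small uniform error does not show that an exact autoencoder exists nearby. The argument of Corollary~\ref{cor:regularity} shows that a bound on the product of the Lipschitz constants restores a positive lower bound.

Several questions remain open. The supremum of the admissible constants $\kappa$ is positive by Theorem~\ref{thm:main} and at most $1/2$ by Proposition~\ref{prop:optimal}, and we do not know its value. Our construction gives no rate for the growth of $L_EL_D$, and it says nothing about whether training finds these autoencoders. Finally, we have treated a single chart. It is natural to ask whether a manifold with one arbitrarily accurate chart of latent dimension $d+3$ can require arbitrarily many exact charts of that dimension.

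\begin{thebibliography}{99}

\bibitem{Adams} J.~F. Adams. On the groups $J(X)$, IV. \emph{Topology} 5 (1966), 21--71.

\bibitem{Batson} J.~Batson, C.~G. Haaf, Y.~Kahn and D.~A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380, 2021.

\bibitem{BG} J.~C. Becker and D.~H. Gottlieb. The transfer map and fiber bundles. \emph{Topology} 14 (1975), 1--12.

\bibitem{BK} A.~K. Bousfield and D.~M. Kan. The homotopy spectral sequence of a space with coefficients in a ring. \emph{Topology} 11 (1972), 79--106.

\bibitem{Browder} W.~Browder. Embedding smooth manifolds. In \emph{Proc. Internat. Congr. Math. (Moscow, 1966)}, 712--719.

\bibitem{Bryant} J.~L. Bryant. Approximating embeddings of polyhedra in codimension three. \emph{Trans. Amer. Math. Soc.} 170 (1972), 85--95.

\bibitem{BFM} J.~Bryant, S.~Ferry and W.~Mio. $UV^k$-mappings on homology manifolds. \emph{Algebr. Geom. Topol.} 13 (2013), 2141--2170.

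\bibitem{CN} F.~R. Cohen and J.~A. Neisendorfer. Note on desuspending the Adams map. \emph{Math. Proc. Cambridge Philos. Soc.} 99 (1986), 59--64.

\bibitem{Haefliger} A.~Haefliger. Plongements diff\'erentiables dans le domaine stable. \emph{Comment. Math. Helv.} 37 (1962/63), 155--176.

\bibitem{HM} J.~R. Harper and H.~R. Miller. On the double suspension homomorphism at odd primes. \emph{Trans. Amer. Math. Soc.} 273 (1982), 319--331.

\bibitem{KP} D.~S. Kahn and S.~B. Priddy. Applications of the transfer to stable homotopy theory. \emph{Bull. Amer. Math. Soc.} 78 (1972), 981--987.

\bibitem{KW} J.~R. Klein and B.~Williams. Homotopical intersection theory, I. \emph{Geom. Topol.} 11 (2007), 939--977.

\bibitem{KS} M.~D. Kvalheim and E.~D. Sontag. Why should autoencoders work? \emph{Trans. Mach. Learn. Res.}, 2024. arXiv:2310.02250.

\bibitem{Lacher} R.~C. Lacher. Cell-like mappings and their generalizations. \emph{Bull. Amer. Math. Soc.} 83 (1977), 495--552.

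\bibitem{MS} S.~Marde\v{s}i\'c and J.~Segal. $\varepsilon$-mappings and generalized manifolds. \emph{Michigan Math. J.} 14 (1967), 171--182.

\bibitem{McGibbon} C.~A. McGibbon. A note on Miller's theorem about maps out of classifying spaces. \emph{Proc. Amer. Math. Soc.} 124 (1996), 3241--3245.

\bibitem{MSh} S.~A. Melikhov and E.~V. Shchepin. The telescope approach to embeddability of compacta. arXiv:math/0612085, 2006.

\bibitem{Miller} H.~Miller. The Sullivan conjecture on maps from classifying spaces. \emph{Ann. of Math.} 120 (1984), 39--87.

\bibitem{PI} E.~Paluzo-Hidalgo and Y.~Ike. Learning tangent bundles and characteristic classes with autoencoder atlases. arXiv:2602.22873, 2026.

\bibitem{Schonsheck} S.~Schonsheck, J.~Chen and R.~Lai. Chart auto-encoders for manifold structured data. arXiv:1912.10094, 2019.

\bibitem{Schwartz} L.~Schwartz. \emph{Unstable Modules over the Steenrod Algebra and Sullivan's Fixed Point Set Conjecture}. University of Chicago Press, 1994.

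\bibitem{SSS} J.~Segal, A.~Skopenkov and S.~Spie\.z. Embeddings of polyhedra in $\R^m$ and the deleted product obstruction. \emph{Topology Appl.} 85 (1998), 335--344.

\bibitem{SS} J.~Segal and S.~Spie\.z. Quasi embeddings and embeddings of polyhedra in $\R^m$. \emph{Topology Appl.} 45 (1992), 275--282.

\bibitem{Skopenkov} A.~Skopenkov. Embedding and knotting of manifolds in Euclidean spaces. arXiv:math/0604045, 2006.

\bibitem{Spivak} M.~Spivak. Spaces satisfying Poincar\'e duality. \emph{Topology} 6 (1967), 77--101.

\bibitem{Wall} C.~T.~C. Wall. \emph{Surgery on Compact Manifolds}, second edition. American Mathematical Society, 1999.

\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:obstruction}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:factor}}

\begin{proof}
Let $\mathbf P=S^0\cup_3e^1$ be the Moore spectrum. For every spectrum $X$ there is a natural exact sequence
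\[
0\to\pi_i(X)\otimes\Z/3\to\pi_i(\mathbf P\wedge X)\to\{c\in\pi_{i-1}(X):3c=0\}\to0 .
\]
Since $\pi_4^s=\pi_5^s=0$, we have $\pi_5(\mathbf P)=0$, and $\pi_4(\mathbf P)$ is the subgroup of order three of $\pi_3^s$. The groups $\pi_1^s$ and $\pi_2^s$ have order two, so the Atiyah--Hirzebruch spectral sequence gives $\pi_3^s(L)=H_3(L;\Z)=\Z/3$. By Theorem~\ref{thm:three}(3), the map
\[
(1\wedge\lambda)_*\colon\pi_4(\mathbf P\wedge L)\to\pi_4(\mathbf P)
\]
is therefore surjective.

Choose a preimage of the restriction of $v\colon\Sigma^4\mathbf P\to\mathbf P$ to the bottom cell. The identity of $\mathbf P$ has order three, so this preimage is killed by three and extends to $u\colon\Sigma^4\mathbf P\to\mathbf P\wedge L$. The maps $(1\wedge\lambda)\circ u$ and $v$ agree on the bottom cell. They are homotopic because $\pi_5(\mathbf P)=0$.

By cellular approximation, $u$ factors through $\mathbf P\wedge L_5$. The space $P^5\wedge L_5$ is $4$-connected and $P^9$ has dimension nine, so Freudenthal's theorem represents $u$ by a map $u_5\colon P^9\to P^5\wedge L_5$.

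Finally, let $Y=\Omega^\infty\mathbf Y$. A map $f\colon A\wedge P^i\to Y$ is the same as a stable map $\hat f\colon A\wedge P^i\to\mathbf Y$. The adjoint of $\hat f\circ(1\wedge1\wedge\lambda|_{L_\mu})$ is the required map $A\wedge P^i\wedge L_\mu\to Y$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:miller}}

\begin{proof}
\emph{Step 1: Vanishing of the $E_2$-term.}
The restriction $\widetilde H^*L\to\widetilde H^*L_\mu$ is surjective, and its kernel $I$ is concentrated in degrees greater than $\mu$. Let $H=\Sigma^t\widetilde H^*A$ with $t\ge0$. Theorem~\ref{thm:tower}(3) and the long exact sequence give
\[
\Ext^i_{\cU}\bigl(\Sigma^n\F_3,H\otimes\widetilde H^*L_\mu\bigr)\cong\Ext^{i+1}_{\cU}\bigl(\Sigma^n\F_3,H\otimes I\bigr).
\]
For $i\le s$, the $(i+1)$-st term of the minimal resolution is generated in degrees at most $3^{s+1}n\le\mu$, by Theorem~\ref{thm:tower}(2). It has no non-zero map to $H\otimes I$, so both groups vanish. Hence the spectral sequence of the tower $Y_i=\mathrm{map}_*(A\wedge L_\mu,T_i)$ has $E_2^{i,i+2}=0$ for $i\le s$.

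\emph{Step 2: Climbing the tower.}
Let $G_i$ be the fibre of $Y_i\to Y_{i-1}$, so that $E_1^{i,t}=\pi_{t-i}(G_i)$. Let $f\in\pi_2(Y_{s+1})$, with images $f_i\in\pi_2(Y_i)$. We have $f_{-1}=0$. Suppose that $i\le s$ and $f_{i-1}=0$. Then $f_i$ is the image of some $c\in\pi_2(G_i)$. Since $f_i$ lifts to $Y_{i+1}$, the class $c$ is a cycle for $d_1$. By Step~1 it is a boundary, so it lies in the image of the connecting map $\pi_3(Y_{i-1})\to\pi_2(G_i)$. Therefore $f_i=0$. By induction $f_s=0$, as required.
\end{proof}

\end{document}
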